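# Context-Free Languages with Only Small Distributionally Certifiable Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional learner attaches a set of strings to each nonterminal and retains the productions that these sets satisfy. Even when the target is outside the learnable class, such productions certify a part of it. We ask how large this part can be. We construct an unambiguous context-free language over two letters whose certified parts are all finite, provided the sets are defined from finitely many strings and contexts through the acceptance relation alone. This covers the whole hierarchy of Kanazawa and Yoshinaka (2021). In contrast, one regular set, one positive context and one negative context suffice to certify an infinite part of any infinite context-free language. Our main result allows sets defined by extended regular expressions, or even monadic second-order formulas, over membership queries. For each alphabet Σ of size $2^d$ with $d>402$, we give a context-free language that contains all but an exponentially small fraction of the strings of each length, yet whose certified parts have growth rate $O(\sqrt{|\Sigma|})$. For these languages the bound is tight up to an absolute constant factor.

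**Keywords:** distributional learning; membership queries; context-free grammars; growth rate; two-source extractors

## 1. Introduction

A distributional learner for a target language $L$ (Clark and Yoshinaka, 2016) interprets each nonterminal $A$ as a set $X_A$ of strings defined in terms of $L$. It aims to keep a production $A_0\to w_0A_1w_1\dots A_nw_n$ exactly when the production is *valid*, that is,

$$X_{A_0}\supseteq w_0X_{A_1}w_1\dots X_{A_n}w_n,$$

and to keep $A$ as an initial nonterminal exactly when $X_A\subseteq L$. Kanazawa and Yoshinaka (2021) define the sets $X_A$ by Boolean combinations of conditions $uxv\in L$, and obtain a hierarchy $\mathbf{FCP}(k,l,m)$ of learnable classes. Kanazawa and Yoshinaka (2023) enlarge it by allowing extended regular expressions over these conditions; see also Kanazawa (2023).

Both papers exhibit a context-free language that their method misses. Such examples leave open whether it is missed by much. The example in the 2021 paper consists of the strings with different numbers of $a$'s and $b$'s, and its regular subsets already have densities arbitrarily close to 1 (Sin'ya, 2021). Whatever the target, a grammar that passes the two tests above generates a subset of it, which we call a *certified part*. One might hope that every context-free language has large certified parts.

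We show that this is false. With regular sets and contexts of both signs, an infinite part can always be certified (Theorem 1), and the negative context is necessary (Proposition 2). Without regular sets, all certified parts of an infinite language may be finite (Theorem 3). Our main result, Theorem 4, concerns a family of sets that includes those of the 2023 paper. Over large alphabets, we construct a language with $(1-o(1))|\Sigma|^n$ strings of length $n$, of which only $O(\sqrt{|\Sigma|})^n$ can be certified. Thus the proportion of its entropy that can be certified tends to one half as the alphabet grows.

The closest quantitative results we know concern *regular* subsets. Flajolet and Steyaert (1974) studied languages with no infinite regular subset. Sin'ya (2021) gave context-free languages of density 1 whose regular subsets have density 0. Yamakami (2011) used the inner product of the two halves of a string to obtain a context-free language with no polynomially dense regular subset. That language has a linear grammar whose nonterminals are defined by membership queries, so it is no obstacle here. We borrow the inner product, but superimpose linearly many of them, so that a membership query almost always answers "yes". The analysis uses a principle from randomness extraction: bilinear forms are jointly almost uniform on independent weak sources if all their nonempty sums have high rank (Chor and Goldreich, 1988; Dodis et al., 2004).

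## 2. Preliminaries

Let $G=(N,\Sigma,P,I)$ be a context-free grammar, with $I$ its set of initial nonterminals. We write $L(G,A)$ for the set of terminal strings derived from $A$, and $C(G,A)$ for the set of contexts $(u,v)\in\Sigma^*\times\Sigma^*$ such that $S\Rightarrow^*uAv$ for some $S\in I$.

A *certificate* for $G$ in $L$ is a sequence $(X_A)_{A\in N}$ of string sets that makes every production valid and satisfies $X_S\subseteq L$ for all $S\in I$. Induction on derivations gives

$$L(G,A)\subseteq X_A,\qquad uX_Av\subseteq L\quad\text{for all }(u,v)\in C(G,A).\tag{1}$$

In particular $L(G)\subseteq L$. If every $X_A$ belongs to a family $\mathcal X$, we call $L(G)$ an *$\mathcal X$-part* of $L$. When $L(G)=L$, a certificate is what Kanazawa and Yoshinaka call a sound pre-fixed point.

For a set $C$ of contexts, put

$$C^{\triangleleft}=\{x\mid uxv\in L\text{ for all }(u,v)\in C\},\qquad C^{\overline{\triangleleft}}=\{x\mid uxv\notin L\text{ for all }(u,v)\in C\}.$$

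Dually, $X^{\triangleright}$ and $X^{\overline{\triangleright}}$ consist of the contexts that accept all, respectively none, of the strings in $X$. The family $\mathrm{FC}_L(k,l,m)$ consists of the unions of $m$ sets $C^{\triangleleft}\cap D^{\overline{\triangleleft}}$ with $1\le|C|\le k$ and $|D|\le l$. So $L\in\mathbf{FCP}(k,l,m)$ means that $L$ is an $\mathrm{FC}_L(k,l,m)$-part of itself. Our negative results concern two larger families.

The *table* of $L$ is the bipartite graph that joins a string $x$ to a context $(u,v)$ when $uxv\in L$. Its automorphisms are required to preserve the two sides. A set of strings or of contexts is *distributional* if there is a finite set of vertices such that every automorphism fixing each of them maps the set onto itself. Let $\mathrm{Dist}(L)$ be the family of distributional string sets. Finite sets are distributional, and the property is preserved by the Boolean operations and the four operators above. Hence $\mathrm{Dist}(L)$ includes every $\mathrm{FC}_L(k,l,m)$ and the sets $K^{\triangleright\triangleleft}$, with $K$ finite, of primal learning. It also includes the variants proposed in the conclusion and in footnotes 4 and 5 of Kanazawa and Yoshinaka (2021).

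For the second family, view a string $x_1\dots x_n$ as its ordered set of positions, with a predicate for each letter. For each context $(u,v)$, add the binary relation

$$\{(i,j)\mid i\le j,\ ux_i\dots x_jv\in L\}.$$

Let $\mathrm{MSO}(L)$ be the family of string sets defined by monadic second-order sentences over these structures, the empty structure being allowed. It contains the regular sets and the sets $\{(u,v)\}^{\triangleleft}$. It is closed under Boolean operations and, by relativizing sentences to intervals, under concatenation and star. It therefore contains all the sets used by Kanazawa and Yoshinaka (2023).

The *growth rate* of $X\subseteq\Sigma^*$ is $\limsup_n|X\cap\Sigma^n|^{1/n}$. Its logarithm is the *entropy* of $X$.

## 3. Existence of Infinite Certified Parts

**Theorem 1** *Every infinite context-free language $L$ has an infinite subset generated by a grammar*

$$S\to\alpha A\gamma,\qquad A\to vAx\mid z$$

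*with a certificate $X_S=L$, $X_A=R\cap C^{\triangleleft}\cap D^{\overline{\triangleleft}}$, where $R$ is regular, $|C|=1$ and $|D|\le1$.*

**Proof** If $L$ has an infinite regular subset, then $\alpha v^*\gamma\subseteq L$ for some $\alpha,\gamma$ and $v\ne\varepsilon$. Take $x=z=\varepsilon$, $R=v^*$, $C=\{(\alpha,\gamma)\}$ and $D=\varnothing$.

Suppose that $L$ has no infinite regular subset. The pumping lemma gives $\alpha v^nzx^n\gamma\in L$ for all $n$, where both $v$ and $x$ must be nonempty. The map $(i,j)\mapsto v^izx^j$ is injective. Otherwise $v^sz=zx^t$ for some $s,t>0$, and then $\alpha z(x^{s+t})^*\gamma\subseteq L$.

The set $Q=\{(i,j)\mid\alpha v^izx^j\gamma\in L\}$ is semilinear, by closure under rational transductions and Parikh's (1966) theorem. It is therefore a Boolean combination of linear inequalities and congruences modulo some $h\ge1$ (Ginsburg and Spanier, 1966). For each $i$, the set $\{j\mid(i,j)\in Q\}$ contains $i$. It is also finite, since otherwise it would yield an infinite regular subset of $L$. Hence

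$$Q'=\{(i,j)\in Q\mid(i,j+h)\notin Q\}$$

is infinite. The points $(i,j)$ and $(i,j+h)$ satisfy the same congruences. So when $(i,j)\in Q'$, one of the inequalities separates them. It follows that $Q'$ is covered by finitely many distinct lines $\psi_1=0,\dots,\psi_r=0$, where the $\psi_e$ are affine functions with integer coefficients.

Being infinite and semilinear, $Q'$ contains a progression $\{\mathbf p+n\mathbf q\mid n\ge0\}$ with $\mathbf q\in\mathbb N^2-\{\mathbf0\}$. This progression lies on one of the lines, say the first. By moving $\mathbf p$ along it, we may assume that $\psi_e(\mathbf p)\ne0$ for all $e>1$. Let $g$ be the greatest common divisor of the coordinates of $\mathbf q$, and let $M$ be a multiple of $g$ exceeding every $|\psi_e(\mathbf p)|$. Reducing modulo $M$ shows that $\mathbf p+M\mathbb N^2$ avoids all the lines but the first. Thus

$$Q'\cap(\mathbf p+M\mathbb N^2)=\{\mathbf p+n(s,t)\mid n\ge0\},\qquad\text{where }(s,t)=(M/g)\,\mathbf q.$$

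Write $\mathbf p=(i,j)$, and take

$$R=v^i(v^M)^*zx^j(x^M)^*,\qquad C=\{(\alpha,\gamma)\},\qquad D=\{(\alpha,x^h\gamma)\}.$$

By injectivity, $R\cap C^{\triangleleft}\cap D^{\overline{\triangleleft}}$ is exactly the set generated by $A\to v^sAx^t\mid v^izx^j$. ■

The negative context cannot be replaced by any number of positive ones. The example and the gap argument below are adapted from Theorem 5 of Kanazawa and Yoshinaka (2021).

**Proposition 2** *Let $L=\{a^ib^j\mid i\ge1,\ j/i\in[1,2]\cup[3,4]\}$. Let $\mathcal X$ consist of the finite unions of sets $R\cap C^{\triangleleft}$, with $R$ regular and $C$ finite. Then every $\mathcal X$-part of $L$ is finite.*

**Proof** A grammar for an infinite part has a nonterminal $A$ with $(\alpha,\gamma)\in C(G,A)$, $z\in L(G,A)$ and $A\Rightarrow^*vAx$, where $vx\ne\varepsilon$. Necessarily $v\in a^+$, $x\in b^+$, and $\rho=|x|/|v|$ lies in $[1,2]\cup[3,4]$.

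Some set $R\cap C^{\triangleleft}\subseteq X_A$ contains infinitely many strings $v^nzx^n$. So $C\subseteq a^*\times b^*$, and $R$ includes a set $a^i(a^h)^*b^j(b^h)^*$ with $h\ge1$. Consequently $X_A$ contains arbitrarily long strings in $a^*b^*$ whose ratio of $b$'s to $a$'s is arbitrarily close to $3/2$. The same holds for $7/2$.

Choose such a string $y$ whose ratio is separated from $\rho$ by the interval $(2,3)$. By (1), every string $\alpha v^nyx^n\gamma$ is in $L$. If $y$ is long, the ratios of these strings converge to $\rho$ in steps smaller than 1. One of them then falls in $(2,3)$, a contradiction. ■

## 4. A Language with No Infinite Distributional Part

The regular set in Theorem 1 is also necessary. We construct a language whose table is the countable random bipartite graph (see Goldstern et al., 1996). As in Rado's (1964) graph, a vertex encodes a finite set of its neighbors.

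**Theorem 3** *There is an infinite unambiguous context-free language $L\subseteq\{a,b\}^*$ with the following properties.*

*(i) $C^{\triangleleft}\cap D^{\overline{\triangleleft}}$ is infinite for all disjoint finite sets $C,D$ of contexts.*

*(ii) $K^{\triangleright}\cap M^{\overline{\triangleright}}$ is infinite for all disjoint finite sets $K,M$ of strings.*

*(iii) Every $\mathrm{Dist}(L)$-part of $L$ is finite.*

**Proof** Abbreviate $aba$ by $\mathbf0$ and $aaa$ by $\mathbf1$. Let $L$ be generated from $S$ by

$$\begin{aligned}
S&\to UH_{\#}V, & T&\to\mathbf0\mid\mathbf1TTT,\\
U&\to aUH_a\mid bUH_b\mid bb, & H_a&\to\mathbf1,\\
V&\to H_aVa\mid H_bVb\mid H_{\#}\mathbf1Jbb,\qquad & H_b&\to\mathbf1T,\\
J&\to\varepsilon\mid\mathbf0J\mid\mathbf1J, & H_{\#}&\to\mathbf1TT.
\end{aligned}$$

Identify each nonterminal with the set it generates. For $\pi=\sigma_1\dots\sigma_n\in\{a,b,\#\}^*$, put $H_\pi=H_{\sigma_1}\cdots H_{\sigma_n}$. With $u^R$ denoting the reversal of $u$, we have

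$$L=\{\,u\,bb\,y\,bb\,v\mid u,v\in\{a,b\}^*,\ y\in H_{u^R\#v^R\#}\,\mathbf1\{\mathbf0,\mathbf1\}^*\,\}.\tag{2}$$

Call an occurrence of a substring a *segment* if it begins and ends with $a$, contains no $bb$, and has $bb$ immediately on both sides. Distinct segments of a string are disjoint. In (2), $y$ is a segment of length at least $3(|u|+|v|+3)$, so it occupies more than half of the string. The string therefore determines $u$, $y$ and $v$. Since $T$ and the $H_\sigma$ are unambiguously generated prefix codes, it also determines the derivation tree.

The strings in $T$ are the preorder codes of ternary trees. Name the three children of an internal node $a,b,\#$. For $t\in T$ and $t'\in\{\mathbf0,\mathbf1\}^*$, induction on $\pi$ shows that $tt'$ has a prefix in $H_\pi\mathbf1$ if and only if $\pi$ is the address of an internal node of $t$.

(i) Let $t$ code the tree whose internal nodes are the prefixes of the addresses $u^R\#v^R\#$ with $(u,v)\in C$. Put $x_n=bb\,t\,\mathbf1^n\,bb$. For all large $n$ and all $(u,v)\in C\cup D$, the segment $t\mathbf1^n$ occupies more than half of $ux_nv$. So $ux_nv\in L$ if and only if $u^R\#v^R\#$ is internal in $t$. This holds exactly when $(u,v)\in C$.

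(ii) Apply (i) to $\{\varepsilon\}\times K$ and $\{\varepsilon\}\times M$. Each resulting string $x$ gives a context $(x,\varepsilon)\in K^{\triangleright}\cap M^{\overline{\triangleright}}$.

(iii) By (i) and (ii), a finite partial isomorphism of the table can be extended to include any given vertex in its domain or its range. The usual back-and-forth construction then extends it to an automorphism.

Let $X\in\mathrm{Dist}(L)$ be infinite. Let $K$ and $C$ be finite sets of strings and contexts witnessing that $X$ is distributional, and pick $x\in X-K$. For any context $c\notin C$, part (i) supplies a string $y\notin K$ that agrees with $x$ on all contexts in $C$ and is not accepted by $c$. Some automorphism fixes $K\cup C$ pointwise and sends $x$ to $y$. Hence $y\in X$ and $c\notin X^{\triangleright}$. This shows that $X^{\triangleright}\subseteq C$.

A grammar for an infinite language has a nonterminal $A$ for which both $L(G,A)$ and $C(G,A)$ are infinite. In any certificate, $X_A$ and $X_A^{\triangleright}$ are then both infinite by (1). So $X_A\notin\mathrm{Dist}(L)$. ■

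Suppose Algorithm 1 of Kanazawa and Yoshinaka (2021) is run on this language, with any parameters. In each of its hypotheses, the productions and initial nonterminals that are never discarded generate only finitely many strings.

## 5. A Square Root Theorem

By Theorem 1, the conclusion of Theorem 3(iii) cannot hold for $\mathrm{MSO}(L)$. The parts can nevertheless be very small.

**Theorem 4** *Let $|\Sigma|=2^d$ with $d>402$. There is a context-free language $L\subseteq\Sigma^*$ such that:*

*(i) $|\Sigma^n-L|=(1+o(1))\,2^{-n-1}|\Sigma|^n$;*

*(ii) every $\mathrm{MSO}(L)$-part of $L$ has growth rate at most $2^{201}\sqrt{|\Sigma|}$;*

*(iii) some $\mathrm{MSO}(L)$-part of $L$ has growth rate $2^{\lfloor d/2\rfloor}$.*

**Proof** Identify $\Sigma$ with $\mathbb F_2^d$, and define two bilinear forms on letters:

$$\langle\sigma,\sigma'\rangle_0=\sum_{k=1}^d\sigma_k\sigma'_k,\qquad\langle\sigma,\sigma'\rangle_1=\sum_{k=1}^{d-1}\sigma_k\sigma'_{k+1}.$$

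For a string $x=x_1\dots x_n$ and $e\in\{0,1\}$, let $F_e(x)=\sum_{i\le n/2}\langle x_i,x_{n+1-i}\rangle_e$. Our language is

$$L=\{\,xy\mid F_0(x)\ne F_1(y)\,\}.$$

It has the following grammar, where $e,c\in\mathbb F_2$ and $\sigma,\sigma'\in\Sigma$:

$$S\to A_{0,0}A_{1,1}\mid A_{0,1}A_{1,0},\qquad A_{e,\,c+\langle\sigma,\sigma'\rangle_e}\to\sigma A_{e,c}\,\sigma',\qquad A_{e,0}\to\sigma\mid\varepsilon.$$

For (iii), let $W$ consist of the letters $\sigma$ with $\sigma_{2k-1}=\sigma_{2k}$ for all $k\le d/2$, and with $\sigma_d=0$ if $d$ is odd. The form $\langle\cdot,\cdot\rangle_0$ vanishes on $W\times W$. With $a=(1,0,\dots,0)$, we thus have $F_0=1$ on $aW^*a$, so $aW^*a\subseteq L$. This subset has a certificate consisting of regular sets, and its growth rate is $|W|=2^{\lfloor d/2\rfloor}$.

For a string $w$ of length $n$ and $0\le t\le n$, put

$$\Phi_t(w)=\sum_{\substack{i<j\\ i+j-1=t}}\langle w_i,w_j\rangle_0+\sum_{\substack{i<j\\ i+j-1=n+t}}\langle w_i,w_j\rangle_1.$$

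This equals $F_0(w_1\dots w_t)+F_1(w_{t+1}\dots w_n)$. So $w\notin L$ if and only if every $\Phi_t(w)$ vanishes. We estimate the probability of such events through the identity

$$\mathbb 1[\Psi_1=\dots=\Psi_h=0]=2^{-h}\sum_{\lambda\subseteq\{1,\dots,h\}}(-1)^{\sum_{e\in\lambda}\Psi_e}.\tag{3}$$

Let $\theta=2^{d/2+201}$. Call $V\subseteq\Sigma^p$ *rich* if $p\ge1$ and $|V|\ge\theta^p$. A *random string in $V^k$* is a concatenation of $k$ independent, uniformly chosen elements of $V$, called its *blocks*.

The plan for (ii) is as follows. A part with growth rate above $\theta$ has a nonterminal $A$ that pumps a rich set. On random strings from that set, queries about long substrings almost always answer "yes", so $X_A$ behaves like a regular set. We then find a string that $X_A$ cannot tell from its own members, but that a context of $A$ sends outside $L$.

In Claims 1–3, $V\subseteq\Sigma^p$ is a fixed rich set. The first claim is a form of Lindsey's lemma (Chor and Goldreich, 1988).

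**Claim 1** Let $x,y$ be independent random strings in $V^k$ and $V^{k'}$. Let $M_0,M_1$ be $|x|\times|y|$ matrices over $\mathbb F_2$, one of which has an invertible $r\times r$ submatrix. Put

$$Q(x,y)=\sum_{i,j}\bigl(M_0(i,j)\langle x_i,y_j\rangle_0+M_1(i,j)\langle x_i,y_j\rangle_1\bigr).$$

Then for all functions $g,g'$ with values in $[-1,1]$,

$$\bigl|\mathbb E[g(x)g'(y)(-1)^{Q(x,y)}]\bigr|\le2^{-200.5\,r+d(|x|+|y|-2r)/4}.$$

Restrict $Q$ to the rows and columns of the submatrix, and group the variables by their coordinate in $\mathbb F_2^d$. The result is a $d\times d$ block matrix, with the restriction of $M_0$ on the diagonal, that of $M_1$ just above it, and zeros elsewhere. If the restriction of $M_0$ is invertible, so is the whole matrix. If that of $M_1$ is invertible, deleting the first block column and the last block row leaves an invertible matrix. So $Q$ has rank $\rho\ge(d-1)r$.

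Let $\ell=|x|+|y|$. The real matrix with entries $(-1)^{Q(x,y)}$, indexed by all strings of the two lengths, is up to permutations the tensor product of a Hadamard matrix of order $2^\rho$ with an all-ones matrix. Its operator norm is $2^{(d\ell-\rho)/2}$. By Cauchy–Schwarz, the square of the expectation is at most

$$2^{d\ell-\rho}\,\theta^{-\ell}\le2^{-401r+(d/2-201)(\ell-2r)}.$$

Since $\ell\ge2r$, Claim 1 follows.

Call an event concerning a string of length $n$ *local* if it is a conjunction of conditions, each depending only on a fixed interval of at most $n/3$ positions.

**Claim 2** Fix $B\ge0$, and let $n$ be sufficiently large in terms of $d,p,B$. Let $w=\alpha y\beta$ have length $n$, where $y$ is a random string in $V^k$ and $\alpha,\beta$ are fixed strings of length at most $n/100$.

(i) For every local event $E$,
$$\bigl|\Pr[E\text{ and }w\notin L]-2^{-n-1}\Pr[E]\bigr|\le2^{-2n}.$$

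(ii) Let $f$ be the substring of $w$ on a fixed interval of more than $n/3$ positions. Let $u,v$ be fixed strings of length at most $B$ with $|ufv|<n$. Then
$$\Pr[w\notin L\text{ and }ufv\notin L]\le2^{1-n-\sqrt n}.$$

Each sum $\Psi$ that arises below from (3) has the form

$$\sum_{i<j}\bigl(M_0(i,j)\langle w_i,w_j\rangle_0+M_1(i,j)\langle w_i,w_j\rangle_1\bigr)$$

plus terms that depend on at most one letter of $w$. Let $r=\lfloor n/100\rfloor$. Consider intervals $I,J$ of $r$ positions inside $y$, with $I$ to the left of $J$. Call them *windows* for $\Psi$ if no block meets both, and $M_0$ or $M_1$ is invertible on $I\times J$.

Given windows, fix all the blocks that meet neither. Two independent groups of blocks remain, of total length at most $2r+4p$. Now $\Psi$ is a form $Q$ between the groups, as in Claim 1, plus a function of each group separately. If $E$ is local and the windows are more than $n/3+2p$ apart, the indicator of $E$ is a product of functions of the separate groups. The same is trivially true, for any windows, if $E$ is the certain event. In both cases Claim 1 gives

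$$\bigl|\mathbb E[\mathbb 1_E\,(-1)^\Psi]\bigr|\le2^{-200.5\,r+dp}\le2^{-2n}.\tag{4}$$

(i). Let $\Psi=\sum_{t\in\lambda}\Phi_t(w)$ with $\varnothing\ne\lambda\subseteq\{0,\dots,n\}$. Then $M_0(i,j)=1$ iff $i+j-1\in\lambda$, and $M_1(i,j)=1$ iff $i+j-1\in n+\lambda$.

If $t=\max\lambda\ge n/2$, take $I=\{2r+1,\dots,3r\}$ and $J=t+1-I$. On $I\times J$, the matrix $M_0$ has ones on the antidiagonal and zeros on one side of it, so it is invertible.

Otherwise let $t=\min\lambda<n/2$, and take $J=\{n-3r+1,\dots,n-2r\}$ and $I=n+t+1-J$. Then $M_1$ is invertible on $I\times J$ for the same reason.

In both cases the intervals lie inside $y$ and are at least $n/2-6r>n/3+2p$ apart. So (4) holds for every nonempty $\lambda$, and (3) gives (i).

(ii). Number the positions of $ufv$ by the integers in $(a,b]$, in such a way that $f$ keeps the positions it has in $w$. Then $a\ge-B$, $b\le n+B$, and $\ell=b-a$ satisfies $n/3<\ell<n$. Let $T$ be a set of $\lfloor\sqrt n\rfloor$ consecutive integers within $\sqrt n$ of $(a+b)/2$. We show that

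$$\Psi=\sum_{t\in\lambda}\Phi_t(w)+\sum_{t\in\mu}\Phi_{t-a}(ufv)$$

has windows whenever $\lambda\subseteq\{0,\dots,n\}$ and $\mu\subseteq T$ are not both empty.

In our numbering, $\Phi_{t-a}(ufv)$ applies the first form to the pairs with $i+j-1=a+t$, and the second to those with $i+j-1=b+t$. For $t\in T$, these pairs are centered within $\sqrt n$ of $a+\ell/4$ and $b-\ell/4$, respectively. Since $\ell/4>n/12$, any integers $i,j$ that satisfy one of these equations and $0<j-i\le n/10$ are positions of $f$. For pairs with $0<j-i\le n/10$, we therefore have $M_e(i,j)=1$ iff $i+j-1\in D_e$, where

$$D_0=\lambda\mathbin{\triangle}(a+\mu),\qquad D_1=(n+\lambda)\mathbin{\triangle}(b+\mu),$$

and $\triangle$ is symmetric difference.

Let $\Gamma=[n/8,15n/8]$. Since $\ell/2>n/6$, both $a+T$ and $b+T$ lie in $\Gamma$. Suppose that neither $D_0$ nor $D_1$ meets $\Gamma$. Then

$$a+\mu=\lambda\cap[n/8,n],\qquad b-n+\mu=\lambda\cap[0,7n/8].$$

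Here $\mu\ne\varnothing$, since otherwise $\lambda$ would be empty too. The second set is the first shifted down by $n-\ell>0$. So the largest element of the first set is not in the second, and must exceed $7n/8$. Likewise the smallest element of the second set is below $n/8$. These two elements differ by at most $n-\ell+\sqrt n$. Hence $\ell<n/4+\sqrt n$, contradicting $\ell>n/3$.

Thus some $D_e$ meets $\Gamma$. If $e=0$, let $s=\max D_0$. If $e=1$, let $s=\min D_1$. In either case $s\in\Gamma$, because $D_0\subseteq[0,n]\cup\Gamma$ and $D_1\subseteq[n,2n]\cup\Gamma$. Take

$$I=\{\lfloor s/2\rfloor-2r+1,\dots,\lfloor s/2\rfloor-r\},\qquad J=s+1-I.$$

These intervals lie inside $y$, and $2r<j-i\le4r$ on $I\times J$. There $M_e$ has ones on the antidiagonal and zeros on one side of it. So $I,J$ are windows.

By (3) and (4), the probability in (ii) is at most $2^{-n-1-|T|}+2^{-2n}\le2^{1-n-\sqrt n}$. This completes the proof of Claim 2.

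The set $V=\Sigma$ is rich. Claim 2(i), with $\alpha=\beta=\varepsilon$ and $E$ certain, therefore proves part (i) of the theorem.

A grammar can correlate the two sides of a pump, so we need one estimate that tolerates such dependence. Suppose each $v\in V$ has a *partner* $\bar v\in\Sigma^q$, where $q\ge0$ is fixed. For $y=v_1\dots v_k\in V^k$, put $\bar y=\bar v_k\dots\bar v_1$. Let $\eta(k)=(3/4)^{\lfloor k^{1/4}\rfloor}$, which decreases faster than any inverse polynomial.

**Claim 3** Let $k$ be sufficiently large in terms of $p,q$, and let $y$ be a random string in $V^k$. Let $w=\alpha yzy'\beta$, where $\alpha,z,\beta$ are arbitrary fixed strings and $y'$ is the prefix of $\bar y$ of some fixed length. Then $\Pr[w\notin L]\le\eta(k)$.

Let $\ell=|w|$, $c=|\alpha|$ and $c'=|\alpha yz|+qk$. Say that the index $i$ *owns* the positions of $v_i$, and those positions of $\bar v_i$ that lie in $y'$. Each such position is within $p+q$ of $c+pi$ or of $c'-qi$.

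For indices $i,j$, put $s(i,j)=2c+p(i+j-1)$. Let $t(i,j)$ be $s(i,j)$ if this is at most $\ell$, and $s(i,j)-\ell$ otherwise. When $i\ne j$, the function $\Phi_{t(i,j)}$ pairs the letters of $v_i$ with those of $v_j$ in reverse order, using one of the two forms. Call these $p$ pairs *intended*. Since $\ell\ge p$, it has no other pairs between these two blocks.

Let $h=\lfloor k^{1/4}\rfloor$. We show that there are distinct indices $i_1,j_1,\dots,i_h,j_h$ with the following property. For each $e$, the only pairs of $\Phi_{t(i_e,j_e)}$ whose positions are owned by two different chosen indices are the intended ones.

Choose the $2h$ indices independently and uniformly from $\{1,\dots,k\}$. Two of them coincide with probability $O(h^2/k)$. Suppose they are distinct, and consider an unintended pair for $e$, owned by two of the index variables, $g$ and $g'$. Its positions sum to $s(i_e,j_e)+1$, up to adding or subtracting $\ell$. So one of the linear forms

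$$\xi g+\xi'g'-p\,i_e-p\,j_e\qquad(\xi,\xi'\in\{p,-q\})$$

takes a value in a fixed set of $O(p+q)$ integers. Such a form is identically zero only if $\{g,g'\}=\{i_e,j_e\}$ and $\xi=\xi'=p$, which is the intended case. In every other case the event has probability $O((p+q)/k)$. There are $O(h^3)$ cases, so a suitable choice exists for large $k$.

Fix such a choice, and fix all the other blocks. Each $\Phi_{t(i_e,j_e)}(w)$ is now the sum of its intended terms and of functions of single chosen blocks. Apply (3) to these $h$ functions. The expectation belonging to $\lambda$ factors over the $h$ independent pairs of blocks. Every factor has absolute value at most 1. The factors with $e\in\lambda$ have absolute value at most $1/2$, by Claim 1 with $r=p$. Hence

$$\Pr[w\notin L]\le2^{-h}\sum_\lambda2^{-|\lambda|}=(3/4)^h,$$

as Claim 3 asserts.

Now suppose that (ii) fails. Let $G$ be a grammar with a certificate $(X_A)_{A\in N}$ in $\mathrm{MSO}(L)$, such that $L(G)$ has growth rate greater than $\theta$. We may assume that $G$ has no useless nonterminals.

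**Claim 4** There are a nonterminal $A$, a rich set $V$, and partners $\bar v$ of a common length, such that either $A\Rightarrow^*vA\bar v$ for all $v\in V$, or $A\Rightarrow^*\bar vAv$ for all $v\in V$.

We use a standard decomposition of derivation trees. Let $Y_A$ and $Y'_A$ be the sets of terminal strings $v$ and $x$, respectively, that occur in derivations $A\Rightarrow^*vAx$. In a tree with root $A$, choose a node labeled $A$ with no other such node below it. The yield then has the form $v\,w_0z_1w_1\dots z_nw_n\,x$. Here $v\in Y_A$, $x\in Y'_A$, the $w_i$ come from one production, and the $z_i$ are yields of trees that do not use $A$.

By induction on the number of nonterminals used, $L(G)$ is included in a finite union of finite products of singletons and sets $Y_A,Y'_A$. Finite unions and products preserve the bound $\theta$ on growth rates. So one of the sets $Y_A,Y'_A$ contains a set $V_0\subseteq\Sigma^{p_0}$ with $|V_0|>\theta^{p_0}$, for some $p_0\ge1$.

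Choose one derivation for each element of $V_0$. Composing $j$ of them gives a partner for each element of $V_0^j$, and these partners have only $O(j)$ different lengths. For large $j$, at least $\theta^{p_0j}$ of the elements have partners of the same length. They form the set $V$ required by Claim 4.

We may assume the first alternative in Claim 4. Indeed, the reversal of $L$ is defined in the same way as $L$, from the transposes of the two forms taken in the opposite order. Claim 1 holds for those forms too, and it is the only property of the forms that we use for (ii). Reversal also preserves certificates, monadic second-order definability and growth rates.

Let $B$ bound the lengths of both components of every context mentioned in a sentence defining $X_A$. Let $\kappa$ be the number of contexts $(u,v)$ with $|u|,|v|\le B$. An occurrence of a substring $f$ is *rejected* if $ufv\notin L$ for one of these contexts. A *cut* is a boundary between adjacent positions.

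In a random string in $V^k$, an interval of length $\ell$ contains at least $\lfloor\ell/p\rfloor-1$ whole blocks. By Claim 3, for large $\ell$ it is rejected with probability at most $\kappa\,\eta(\lfloor\ell/p\rfloor-1)$. Fewer than $\ell$ such intervals cross a given cut. Fix $m$ so large that this estimate holds for all $\ell>m$ and

$$\sum_{\ell>m}\ell\,\kappa\,\eta(\lfloor\ell/p\rfloor-1)\le\frac1{100}.\tag{5}$$

Call a rejected occurrence of length greater than $m$ a *link*.

**Claim 5** There are a finite monoid $\mathcal M$ and a map $\tau\colon\Sigma^*\to\mathcal M$ with the following properties. Membership of $x$ in $X_A$ depends only on $\tau(x)$. If no link of $xy$ crosses the cut between $x$ and $y$, then $\tau(xy)=\tau(x)\tau(y)$.

For each context $(u,v)$ in the sentence, introduce the relation that holds of $(i,j)$ when $j-i+1>m$ and $ux_i\dots x_jv\notin L$. There are only finitely many strings of length at most $m$. So the sentence can be rewritten using only the order, the letters and these new relations. Let $\rho$ be the quantifier rank of the result.

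The *ordered sum* of two structures places the first before the second and adds no other relations between them. We use the composition theorem for monadic second-order logic (see Makowsky, 2004): over a finite relational signature, agreement on all sentences of quantifier rank at most $\rho$ is an equivalence of finite index, and is a congruence for ordered sum.

Let $\mathcal M$ be the quotient monoid, and let $\tau(x)$ be the class of the new structure on $x$. If no link crosses the cut, the structure on $xy$ is the ordered sum of those on $x$ and $y$. Claim 5 follows.

Fix $z\in L(G,A)$ and $(\alpha,\gamma)\in C(G,A)$ with $|\alpha\gamma|>2B$. Such a context exists because $A$ can be pumped. Put $\nu=2|\mathcal M|+2$. From now on only $k$ varies, and it is taken sufficiently large.

Choose independent random strings $y_0\in V^k$ and $y_i\in V^{3k^{i+1}}$ for $1\le i\le\nu$. For $1\le i\le j\le\nu$, put

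$$\beta_i=y_0\,z\,\bar y_0\,\bar y_i,\qquad z_{ij}=y_j\beta_i.$$

Then $z_{ii}\in L(G,A)\subseteq X_A$. The *main cuts* of $z_{ij}$, and of its prefix $y_jy_0$, are the cuts after the first, second and last thirds of $y_j$.

Call an index $j\ge1$ *good* if no link of $y_jy_0$ crosses a main cut. By (5), an index fails to be good with probability at most $3/100$. By Markov's inequality, with probability at least $94/100$ more than $\nu/2$ indices are good. In that case there are good indices $i<j$ with $\tau(y_i)=\tau(y_j)$.

A link of $z_{ij}$ that crosses a main cut either lies within $y_jy_0$ or covers all of $y_0$. The strings $z_{ij}$, for $1\le i\le j\le\nu$, have polynomially many intervals in $k$ altogether. Apply Claim 3 to $y_0$, with $y_1,\dots,y_\nu$ fixed. It shows that, with probability $1-o(1)$, none of these strings has a link covering $y_0$.

When both events occur, no link crosses a main cut of $z_{ii}$ or $z_{ij}$ for the pair just found. Hence

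$$\tau(z_{ij})=\tau(y_j)\tau(\beta_i)=\tau(y_i)\tau(\beta_i)=\tau(z_{ii}).$$

So with probability at least $1/2$ there are $i<j$ such that

$$z_{ij}\in X_A\quad\text{and no link of }z_{ij}\text{ crosses a main cut.}\tag{6}$$

Let $\delta=1/(\nu^2|\mathcal M|^3)$, which does not depend on $k$. By averaging, we can fix a pair $i<j$, elements $\tau_1,\tau_2,\tau_3\in\mathcal M$, and values of $y_0$ and $y_i$ with the following property. With probability at least $\delta$ over $y=y_j$, condition (6) holds and $\tau$ maps the thirds of $y$ to $\tau_1,\tau_2,\tau_3$. Write $\beta$ for the now fixed string $\beta_i$. Since this event is nonempty, Claim 5 gives

$$\tau(x)=\tau_1\tau_2\tau_3\,\tau(\beta)\ \Longrightarrow\ x\in X_A.\tag{7}$$

Put $w=\alpha y\beta\gamma$ and $n=|w|$. We have $|y|=3pk^{j+1}$ and $|\alpha\beta\gamma|=O(k^j)$, so Claim 2 applies to $w$.

Let $E$ be the event that $\tau$ maps the thirds of $y$ to $\tau_1,\tau_2,\tau_3$, and that no link of $y\beta$ of length at most $n/3$ crosses a main cut. This event is local and has probability at least $\delta$. By Claim 2(i),

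$$\Pr[E\text{ and }w\notin L]\ge\delta\,2^{-n-1}-2^{-2n}.$$

Every substring of $y\beta$ is shorter than $n-2B$. So Claim 2(ii) gives

$$\Pr[w\notin L\text{ and }y\beta\text{ has a link longer than }n/3]\le\kappa\,n^2\,2^{1-n-\sqrt n}.$$

For large $k$, the first bound exceeds the second. There is thus a value of $y$ for which $E$ holds, $w\notin L$, and $y\beta$ has no link longer than $n/3$.

For this $y$, no link at all crosses a main cut of $y\beta$. Hence $\tau(y\beta)=\tau_1\tau_2\tau_3\,\tau(\beta)$, and $y\beta\in X_A$ by (7). But then (1) gives $w=\alpha y\beta\gamma\in L$. This contradiction proves (ii). ■

## 6. Conclusion

The learnability results of Kanazawa and Yoshinaka cannot be extended to all context-free languages by settling for a large certified part. For the 2021 hierarchy, and for every variant that sees only the table of the target, even an infinite part may be out of reach. For the 2023 extension, the certified parts of a language of density 1 may have only about half its entropy. These bounds restrict the meanings a learner gives to its nonterminals, and hold however much time or data it has. They say nothing about learners that justify their productions in some other way.

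Theorem 4 requires a large alphabet, and we have not tried to optimize its constants. We have shown that the exponent $1/2$ is exact for the languages constructed there, but not that these languages are the worst case. Does every context-free language $L$ have $\mathrm{MSO}(L)$-parts whose entropies approach at least half of its own? Theorem 1 gives only an infinite part, and we do not know whether positive entropy can always be achieved when $L$ has positive entropy. It is also open whether the language in Theorem 4 can be made unambiguous, as the one in Theorem 3 is.
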